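# A Short Proof of the Existence of Equilibrium Points in Robust Stochastic Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note gives a short proof of a theorem of Kardeş: a discounted stochastic game with finitely many players, states, and actions has a stationary robust equilibrium when the costs and transition probabilities at each state range over nonempty, closed, convex, bounded sets. We apply Brouwer's theorem once, to an explicit map. Each strategy takes a projected step downhill, the uncertain data take a projected step uphill, and each value is replaced by the current expected cost. No contraction mapping, set-valued map, or regularity property of the worst-case cost is needed. When the uncertainty is specified separately for each action profile, even the projections can be removed.

## Contents

1. Introduction
2. Literature Survey
3. Methodology
4. Existence of Equilibrium Points
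5. Calculation of an Equilibrium Point
6. Conclusions

## 1 Introduction

A defender who invests against an adaptive attacker seldom knows what an attack would cost, or how likely the attacker is to move to another threat. Experts may be able to supply only ranges for these quantities. Kardeş (2005) introduced robust stochastic games for such situations [9]. In his model, every player judges a mixed strategy by the least favorable data within the given ranges. His main result, Theorem 4 of [9], is that these games have equilibrium points in stationary strategies.

### 1.1 Research Problem and Objectives

A robust equilibrium involves three nested problems. The data must be worst for the strategies, the values must solve a Bellman equation, and the strategies must be best replies to one another. The proof in [9] treats these from the inside out. Most of its length goes into showing that the solution of each problem is regular enough to be used in the next.

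Our objective is to remove the nesting. We take strategies, data, and values as independent unknowns. The expected cost is a polynomial in these unknowns, and a single fixed point solves all three problems together.

Section 2 reviews earlier proofs and identifies the ideas we borrow. Section 3 sets up the model, and Section 4 contains the whole proof. Section 5, which that proof does not need, gives a reduced equation for a special class of uncertainty sets. Section 6 concludes.

## 2 Literature Survey

### 2.1 Stochastic Games

Shapley (1953) introduced stochastic games [16]. For known data, Fink (1964) and Takahashi (1964) proved that discounted general-sum games have stationary equilibria [5, 18]. A standard shortcut is to apply Kakutani's theorem to strategies and continuation values jointly; see Sorin (2003) [17]. We borrow from it the treatment of values as unknowns. Deng et al. (2021) give a proof by Brouwer's theorem, again for known data [3]. They adapt the map of Nash (1951) [13] and estimate how the discounted values depend on the strategies.

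### 2.2 Game Theory and Robust Optimization

Aghassi and Bertsimas (2006) prove existence for one-shot robust games [1]. Kardeş (2005) combines their approach with Fink's [9]. His argument establishes a contraction property, applies Banach's theorem, and bounds the resulting values. It then uses an equicontinuity estimate, continuity and convexity of the worst-case cost, and a limit property of the values to verify the hypotheses of Kakutani's theorem. The journal version by Kardeş, Ordóñez, and Hall (2011) has the same architecture [10]. These two works are the closest to ours.

Kakutani's theorem is also the tool in later variants of the model. McMahan et al. (2024) treat finite horizons [12], and Roch and Wang (2026) treat average rewards [15].

Regarding nature as a participant in the game is a familiar idea. Perchet (2020) reduces one-shot robust games to games without uncertainty [14]. Wang (2026) includes the worst-case transition kernel among the coordinates of a Kakutani correspondence for robust mean-field games [19].

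### 2.3 Projection Methods

Solving a variational inequality through a fixed point of a projected step is classical; see Hartman and Stampacchia (1966) and Eaves (1971) [8, 4]. Gül, Pearce, and Stacchetti (1993) use such a map for finite games [7]. Kohlberg and Mertens (1986) encode a mixed strategy and its payoffs in one vector [11], which suggested the change of variables in Section 5. Govindan and Wilson (2009) extend a computational method based on that encoding to stochastic games [6].

### 2.4 Contributions

The existence theorem is Kardeş's, and the devices just listed are known. This note contributes the following.

1. We combine these devices into one explicit map, which we have not seen used for this theorem. Two facts about nearest points then replace Theorems 2 and 3 and Lemmas 1 to 4 of [9], and Brouwer's theorem replaces Kakutani's.

2. The proof also needs less than an adaptation of the shortcut in Section 2.1. That adaptation would avoid the contraction step. It would still need continuity and convexity of the worst-case cost, a closed graph for its minimizers, and Kakutani's theorem. We use none of these.

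3. The fixed point supplies worst-case data together with the equilibrium. Optimality against history-dependent deviations then follows from a telescoping sum, without robust dynamic programming.

## 3 Methodology

### 3.1 Stochastic Games

The set of players $I$, the set of states $S$, and the set $A_s^i$ of actions of player $i$ in state $s$ are finite and nonempty. Player $i$ minimizes cost and has discount factor $\beta_i\in[0,1)$. Put $\beta=\max_i\beta_i$.

Let $X_s^i$ be the simplex of probability vectors on $A_s^i$. A stationary strategy profile is a family $x=(x_s^i)$ with $x_s^i\in X_s^i$. In state $s$, it selects the action profile $a\in A_s=\prod_i A_s^i$ with probability

$$x_s(a)=\prod_{j\in I}x^j_{s,a^j}.$$

We write $(x_s^{-i},u)$ for $x_s$ with $x_s^i$ replaced by $u$.

### 3.2 Uncertainty Sets

A *data vector* at state $s$ is a list $e=(c_a,p_{ak})_{a\in A_s,\,k\in S}$. Here $c_a\in\mathbb R$ is an immediate cost, and $(p_{ak})_{k\in S}$ is a probability vector for the next state. Player $i$ knows only that his data vector at $s$ lies in a set $D_s^i$.

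In [9], the uncertainty sets are indexed by action profiles, so that

$$D_s^i=\prod_{a\in A_s}D_{sa}^i, \tag{1}$$

where $D^i_{sa}$ is the set of admissible pairs of a cost and a transition vector for $a$. Section 4 does not assume (1). It therefore also covers constraints that link different action profiles within a state, or that link costs to transitions.

### 3.3 Formulation of Robust Stochastic Games

Given continuation values $\omega^i\in\mathbb R^S$, the expected cost to player $i$ in state $s$ is

$$\psi_s^i(e;x_s;\omega^i)=\sum_{a\in A_s}x_s(a)\Big(c_a+\beta_i\sum_{k\in S}p_{ak}\,\omega_k^i\Big). \tag{2}$$

This polynomial is linear in $x_s^i$ when the other variables are fixed. It is likewise linear in $e$.

**Definition** ([9], Section 3.3). A stationary profile $x$ is a *robust equilibrium point* with values $\omega=(\omega^i_s)$ if, for all $i\in I$ and $s\in S$,

$$\omega_s^i=\max_{e\in D_s^i}\psi_s^i(e;x_s;\omega^i)=\min_{u\in X_s^i}\,\max_{e\in D_s^i}\psi_s^i(e;x_s^{-i},u;\omega^i). \tag{3}$$

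## 4 Existence of Equilibrium Points

We first state Brouwer's theorem, the only result we quote. Next we recall two standard facts about nearest points, with their proof. The existence theorem follows directly.

**Theorem 1** (Brouwer's Fixed Point Theorem [2]). *A continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point.*

**Lemma 1.** *Let $Y$ be a nonempty compact convex subset of a Euclidean space.*

*(a) Every point $z$ has a unique nearest point $\pi_Y(z)$ in $Y$, and $\pi_Y$ is continuous.*

*(b) If $y=\pi_Y(y+g)$, then $y$ maximizes $\langle g,\cdot\rangle$ over $Y$.*

**Proof.** By compactness, $z$ has a nearest point $y\in Y$. For $y'\in Y$, the function $t\mapsto\|z-y-t(y'-y)\|^2$ on $[0,1]$ is smallest at $t=0$, so

$$\langle z-y,\;y'-y\rangle\le 0 .$$

Taking $z=y+g$ gives (b). If $y'$ is a nearest point to $z'$, then also $\langle z'-y',\,y-y'\rangle\le0$. Adding the two inequalities gives $\|y-y'\|^2\le\langle z-z',\,y-y'\rangle$. Hence $\|y-y'\|\le\|z-z'\|$, which proves (a). □

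**Theorem 2** (Existence of Equilibrium; Theorem 4 of [9]). *In the finite discounted game of Section 3, let every $D_s^i$ be nonempty, closed, convex, and bounded. Then a robust equilibrium point exists.*

**Proof.** Let $K$ bound the absolute values of all admissible immediate costs. Put $R=K/(1-\beta)$ and

$$Z=\prod_{i\in I,\ s\in S}\Big(X_s^i\times D_s^i\times[-R,R]\Big).$$

This set is nonempty, compact, and convex. For $(x,d,\omega)\in Z$, let $g_s^i$ and $h_s^i$ be the coefficient vectors of the linear forms

$$u\mapsto\psi_s^i(d_s^i;x_s^{-i},u;\omega^i)\qquad\text{and}\qquad e\mapsto\psi_s^i(e;x_s;\omega^i),$$

respectively. By (2), their entries are polynomials in $(x,d,\omega)$. Define a map $F$ on $Z$ by the simultaneous replacements

$$
\begin{aligned}
x_s^i&\ \longmapsto\ \pi_{X_s^i}(x_s^i-g_s^i),\\
d_s^i&\ \longmapsto\ \pi_{D_s^i}(d_s^i+h_s^i),\\
\omega_s^i&\ \longmapsto\ \psi_s^i(d_s^i;x_s;\omega^i).
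\end{aligned}
$$

By Lemma 1(a), $F$ is continuous. It maps $Z$ into $Z$, because $|\psi_s^i|\le K+\beta R=R$ there. By Theorem 1, it has a fixed point $(x,d,\omega)$.

At this point, Lemma 1(b) shows that $x_s^i$ minimizes the first linear form over $X_s^i$, and that $d_s^i$ maximizes the second over $D_s^i$. Both optimal values equal $\psi_s^i(d_s^i;x_s;\omega^i)=\omega_s^i$. Thus

$$\psi_s^i(e;x_s;\omega^i)\ \le\ \omega_s^i\ \le\ \psi_s^i(d_s^i;x_s^{-i},u;\omega^i)\qquad\forall e\in D_s^i,\ \forall u\in X_s^i. \tag{4}$$

So the worst-case cost of $x_s^i$ is at most $\omega_s^i$, while the worst-case cost of every $u$, including $x_s^i$, is at least $\omega_s^i$. This is (3). □

**Remark.** Theorem 2 extends to nonempty compact sets $D_s^i$ that are not convex. Their convex hulls are compact sets of data vectors, and passing to the hulls does not change the maxima in (3), since $\psi_s^i$ is linear in $e$.

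Condition (8) of [9] expresses equilibrium as the absence of profitable deviations in the game as a whole. We verify this form as well. Let the other players use $x^{-i}$, and let player $i$ use a behavioral strategy $\sigma$, which may depend on the history. For data $e=(e_k)_{k\in S}\in\prod_k D_k^i$, let $J_s^i(\sigma,e)$ be his expected total discounted cost from state $s$.

**Corollary 1.** *Under the hypotheses of Theorem 2, every fixed point $(x,d,\omega)$ of $F$ satisfies, for all $i$, $s$, and $\sigma$,*

$$\sup_e J_s^i(x^i,e)=\omega_s^i\le\sup_e J_s^i(\sigma,e).$$

**Proof.** Let $s_t$, $u_t$, and $r_t$ denote the state, the mixed action of player $i$, and his immediate cost at stage $t$, with $s_0=s$. Telescoping, and then conditioning on the history up to $s_t$, gives

$$
\begin{aligned}
J_s^i(\sigma,e)-\omega_s^i&=\sum_{t\ge0}\beta_i^t\,E\big[r_t+\beta_i\omega^i_{s_{t+1}}-\omega^i_{s_t}\big]\\
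&=\sum_{t\ge0}\beta_i^t\,E\big[\psi^i_{s_t}(e_{s_t};x^{-i}_{s_t},u_t;\omega^i)-\omega^i_{s_t}\big].
\end{aligned}
$$

The series converge absolutely, since the brackets are bounded. By (4), every term of the last series is nonpositive when $\sigma=x^i$, and nonnegative when $e=d^i$. Hence $J_s^i(x^i,e)\le\omega_s^i\le J_s^i(\sigma,d^i)$ for all $e$ and all $\sigma$, including $\sigma=x^i$. □

## 5 Calculation of an Equilibrium Point

When the uncertainty sets have the product form (1), the fixed point problem reduces to one unknown for each player, state, and action. This gives an independent proof for that case, in which Lemma 1 is not used.

Assume (1), with every $D^i_{sa}$ nonempty and compact. The weights in (2) are nonnegative, so the maximum over the data can be taken term by term:

$$\max_{e\in D^i_s}\psi_s^i(e;x_s^{-i},u;\omega^i)=\sum_{b\in A_s^i}u_b\,Q^i_{s,b}(x,\omega),$$

where

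$$Q^i_{s,b}(x,\omega)=\sum_{a\in A_s:\ a^i=b}\ \Big(\prod_{j\ne i}x^j_{s,a^j}\Big)\max_{(c,p)\in D^i_{sa}}\big(c+\beta_i\langle p,\omega^i\rangle\big).$$

Each inner maximum is $\beta_i$-Lipschitz in $\omega^i$ for the supremum norm, so $Q$ is continuous. Condition (3) becomes

$$Q^i_{s,b}(x,\omega)\ge\omega_s^i\quad\text{for all } i,s,b,\qquad\text{with equality if }x^i_{s,b}>0. \tag{5}$$

For any real array $z=(z^i_{s,b})$, define

$$\omega_s^i=1+\min_b z^i_{s,b},\qquad y^i_{s,b}=\max\{\omega_s^i-z^i_{s,b},\,0\},\qquad x^i_{s,b}=\frac{y^i_{s,b}}{\sum_{b'}y^i_{s,b'}}. \tag{6}$$

Since $\max_b y^i_{s,b}=1$, these are well-defined continuous functions of $z$.

**Proposition 1.** *Assume (1), with nonempty compact factors. With the substitutions (6), the equation*

$$z=Q(x,\omega)-y \tag{7}$$

*has a solution, and every solution gives a robust equilibrium point $x$ with values $\omega$.*

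**Proof.** Let $K$ be as before, and put $L=(K+2)/(1-\beta)$. If $\|z\|_\infty\le L$, each entry of the right side of (7) has absolute value at most $K+\beta(L+1)+1\le L$. Theorem 1 therefore gives a solution. At any solution,

$$Q^i_{s,b}(x,\omega)=z^i_{s,b}+y^i_{s,b}=\max\{\omega_s^i,\,z^i_{s,b}\}.$$

Since $x^i_{s,b}>0$ exactly when $z^i_{s,b}<\omega_s^i$, condition (5) holds. □

We make no claim that iterating $F$, or the right side of (7), converges.

### 5.1 A Small Numerical Example

The following example shows why Section 4 keeps the data as unknowns. Take one player, one state, two actions, and $\beta=1/2$. Let the pair of costs range over $\{(t,1-t):0\le t\le1\}$, a set that violates (1).

The worst-case immediate cost of a mixed action $u$ is $\max\{u_1,u_2\}$. Hence the only equilibrium is $x=(1/2,1/2)$, with value $\omega=1$. Each pure action has worst-case cost $1+\beta\omega=3/2$, so no pure action is a best reply, and a test of the form (5) fails.

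The map $F$ does have this equilibrium as a fixed point, with data $t=1/2$. At that point both linear forms in the proof of Theorem 2 equal $1$ throughout their feasible sets, so neither projected step moves.

## 6 Conclusions

For finite discounted games with nonempty compact convex uncertainty sets at each state, the existence of a stationary robust equilibrium follows from one application of Brouwer's theorem. Once the data and the values are unknowns, the argument needs only the continuity of the expected cost, its separate linearity in a player's own strategy and in the data, and the bound $K+\beta R=R$. Some fixed point argument is to be expected, since the case of one state, known data, and $\beta=0$ is Nash's theorem.
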